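# On the Best Possible Generalisation of Hard Margin Algorithms under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft margin classifiers can learn from noisy labels with an excess error that is exponentially small in the sample size $m$. We ask how close a hard margin algorithm with a fixed kernel can come. We assume that both labels have probability at least $\eta>0$ at every input and that Gram matrices are almost surely nonsingular.

Let $L$ be nondecreasing with $\sum_m 1/(mL(m))<\infty$. Consider minimum norm interpolation with a bounded continuous kernel whose Hilbert space contains the regression function. For every input distribution, it disagrees with the Bayes rule with probability greater than $e^{-L(m)}$ for infinitely many $m$. The same holds for the hard margin support vector machine with any Gaussian scale mixture kernel of finite smoothness, when the inputs have bounded density and bounded support. For an arbitrary continuous kernel and input distribution, it holds for that machine if outputs of modulus at least 1 also count as failures. A discontinuous kernel can escape the two distribution-free bounds only if it already contains the diagonal term of a soft margin algorithm.

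The criterion is sharp. If the series diverges and $L(m^2)=O(L(m))$, there is a continuous radial kernel on $\mathbb R^d$ with which both algorithms attain $e^{-L(m)}$. This holds for all regular input distributions and all regression functions in its Hilbert space that are bounded away from $0$ and $\pm1$.

**Keywords:** hard margin, soft margin, label noise, support vector machines, interpolation, benign overfitting, lower bounds

## I. Introduction

Shawe-Taylor and Cristianini [19], building on [9], [12], analysed the soft margin algorithm of Cortes and Vapnik [7] by giving every input a private coordinate of length $\Delta$. The 2-norm soft margin algorithm then becomes the hard margin algorithm for the kernel

$$k_\Delta(x,x')=k(x,x')+\Delta^2\,\mathbf 1[x=x'].$$

This auxiliary space is enough to make a hard margin algorithm tolerate noise. It is natural to ask whether it is needed. Could a well designed continuous kernel do the same job?

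Much is now known on both sides of the question. When the regression function is well approximated by the kernel and stays away from zero, regularised classifiers have exponentially small excess error [13], [5]. It has also become clear that fitting noisy labels exactly need not be harmful. This can happen in high dimension [2], [6], [17], and in fixed dimension if the kernel acquires a narrower spike for each sample size [10], [3].

The known general obstructions for a fixed kernel concern squared error. Interpolation is inconsistent for the Laplace kernel and various Sobolev kernels [18], [4], [10]. Under eigenvalue decay and embedding assumptions it has no polynomial rate [14]. Exact spectral criteria are available for independent sub-Gaussian features [2] or under a Gaussian ansatz [15].

These results say little about classification, since an output can fluctuate without changing sign. Classification can indeed succeed where regression fails [17]. We know of no earlier lower bound on the classification error of interpolation under noise that applies to general kernels and input distributions.

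This paper gives such a bound and shows that it is sharp. In the settings we treat, a hard margin algorithm with a continuous kernel can converge faster than every power of $m$, for example like $m^{-\ln\ln m}$. It cannot converge like $\exp(-(\ln m)^{1+\gamma})$ for any $\gamma>0$. Our distribution-free theorems also identify the only possible exceptions, which are kernels that give almost every input a private coordinate. In this sense the auxiliary space of [19] is necessary for fast learning.

The main difficulty is to turn small fluctuations into changes of sign. Changing labels is not enough, because a test point may depend on a few neighbours whose total weight is too small. We therefore plant further mislabelled neighbours. Correct leave-one-out predictions force their effects to add up, and a counting argument shows that the planted sample is not too unlikely.

The lower bounds require noise at every input, and they hold for infinitely many $m$. There is also one point at which we fall short. For the support vector machine (SVM) with a completely arbitrary kernel, we bound the probability of being *wrong or overconfident*. We bound its probability of being wrong only for radial kernels of finite smoothness.

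Section II states the results and Section III collects the tools. Section IV contains the planting argument, from which Section V derives the distribution-free bounds. Section VI treats the SVM with radial kernels, and Section VII proves the matching upper bound.

## II. Summary of Results

Let $f^*(x)=\mathbb E[y\mid x]$ and let $h=\operatorname{sign}(f^*)$ be the Bayes rule. For a training set $S$ of size $m$, let $f_S$ be the minimum norm interpolant and $g_S$ the hard margin SVM. We write

$$\mathrm{er}_m(f)=P\{h(x)f_S(x)\le0\},\qquad \mathrm{er}^B_m(f)=P\{h(x)f_S(x)\notin(0,B)\},$$

and similarly for $g$. The probabilities are over $S$ and an independent test point $x$. If $|f^*|\ge\beta$, the expected excess misclassification probability lies between $\beta\,\mathrm{er}_m$ and $\mathrm{er}_m$.

Call a positive nondecreasing function $L$ *fast* if $\sum_m 1/(mL(m))<\infty$, and *slow* otherwise. Thus $(\ln m)^{1+\gamma}$ is fast and $\ln m\,\ln\ln m$ is slow.

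Assume that the noise is bounded below and that Gram matrices are nonsingular. For every fast $L$, each of the following exceeds $e^{-L(m)}$ for infinitely many $m$:

1. $\mathrm{er}_m(f)$, for every bounded continuous kernel whose Hilbert space contains $f^*$ and every input distribution (Theorem V.2);
2. $\mathrm{er}^1_m(g)$, for every continuous kernel and every input distribution (Theorem V.3);
3. $\mathrm{er}_m(g)$, for every Gaussian scale mixture kernel of finite smoothness and every input distribution on $\mathbb R^d$ with bounded density and support (Theorem VI.3).

Continuity enters the first two statements only through a structural conclusion. If either bound fails for a measurable kernel satisfying the other hypotheses, then almost surely every Gram matrix has the form

$$K=K_0+\operatorname{diag}\big(\Delta(x_1)^2,\dots,\Delta(x_m)^2\big),\qquad K_0\succeq0,$$

for a fixed function $\Delta$ that is positive almost everywhere.

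Conversely, let $L$ be slow with $L(m^2)=O(L(m))$. Then there is a continuous radial kernel for which all three quantities are eventually at most $e^{-L(m)}$ (Theorem VII.2). This requires a regular input distribution and a regression function in the Hilbert space that is bounded away from $0$ and $\pm1$. Under the same conditions, the soft margin algorithm with a Hölder kernel and any fixed $\Delta>0$ attains $\exp(-m^c)$ for some $c>0$ (Proposition VII.3).

## III. Background Results

Examples $(x,y)\in\mathcal X\times\{-1,1\}$ are drawn independently from a distribution with input marginal $\mu$. The kernel $k$ is measurable and positive semidefinite. Its reproducing kernel Hilbert space is $\mathcal H$, and $\phi(x)=k(\cdot,x)$. When we call $k$ continuous, $\mathcal X$ is a separable metric space. The following two assumptions hold throughout.

**(A1)** The Gram matrix of any finite number of independent inputs is almost surely nonsingular.

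**(A2)** There is $\eta\in(0,1/2]$ such that $P(y=1\mid x)\in[\eta,1-\eta]$ for every $x$.

*Definition III.1:* For a training set $S$, let $f_S$ minimise $\|f\|_{\mathcal H}$ subject to $f(x_i)=y_i$ for all $i$. Let $g_S$ minimise $\|g\|_{\mathcal H}$ subject to $y_ig(x_i)\ge1$ for all $i$. As in the bounds of [19], the threshold is fixed at $0$.

We write $X$ for the inputs of $S$, $K$ for their Gram matrix, and $S\setminus i$ for $S$ with example $i$ removed. Then

$$f_S(x)=\sum_j a_j(x\mid X)\,y_j,\qquad a(x\mid X)=K^{-1}\big(k(x_j,x)\big)_j .$$

Let $\Pi$ be the projection onto the orthogonal complement of $\operatorname{span}\phi(X)$, and define

$$\kappa_X(x,x')=\langle\Pi\phi(x),\Pi\phi(x')\rangle,\qquad A_X(x,x')=\frac{\kappa_X(x,x')}{\kappa_X(x',x')}.$$

The next two lemmas are standard.

*Lemma III.2:*

1. In the expansion $f_S=\sum_i\beta_i\phi(x_i)$ we have $\beta_i=(y_i-f_{S\setminus i}(x_i))/\kappa_{X\setminus i}(x_i,x_i)$.
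2. If $U$ is a set of further examples and $\beta_j$ are the coefficients of $f_{S\cup U}$, then
$$f_{S\cup U}(x)-f_S(x)=\sum_{j\in U}\beta_j\kappa_X(x,x_j)=\sum_{j\in U}a_j(x\mid X\cup U)\,(y_j-f_S(x_j)).$$
3. The entry of $a(x\mid X\cup\{x'\})$ belonging to $x'$ is $A_X(x,x')$, and
$$\kappa_{X\cup\{x'\}}(x,x)=\kappa_X(x,x)\big(1-A_X(x,x')A_X(x',x)\big).$$

*Proof:* The difference $f_{S\cup U}-f_S$ vanishes on $X$, so it is fixed by $\Pi$. Applying $\Pi$ to its expansion gives the first identity in 2. The difference also lies in $\operatorname{span}\phi(X\cup U)$, so it is the interpolant of its own values, which gives the second. Taking $|U|=1$ gives 1 and the first claim of 3. The last identity is one step of Gram–Schmidt. ∎

*Lemma III.3:*

1. We have $g_S=\sum_i\alpha_iy_i\phi(x_i)$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=\|g_S\|^2$.
2. If $S\subseteq S'$ and $\alpha'$ belongs to $g_{S'}$, then
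$$\|g_{S'}-g_S\|^2\le\sum_{j\in S'\setminus S}\alpha'_j\,(1-y_jg_S(x_j)).$$
3. If $y_ig_{S\setminus i}(x_i)<1$, then $g_S(x_i)=y_i$.
4. If $|g_{S\setminus i}(x_i)|<1$ for all $i$, or if $|f_{S\setminus i}(x_i)|<1$ for all $i$, then $g_S=f_S$ (compare [11]).

*Proof:* Part 1 follows from the Kuhn–Tucker conditions. They also give
$$\langle g_{S'},g_{S'}-g_S\rangle=\sum_{j\in S'}\alpha'_j(1-y_jg_S(x_j)),$$
where the terms from $S$ are nonpositive. Since $g_{S'}$ is feasible for $S$, we have $\langle g_S,g_{S'}-g_S\rangle\ge0$, and 2 follows. Part 3 holds because deleting an inactive constraint does not change the solution.

Under the first condition of 4, part 3 shows that $g_S$ interpolates. Under the second, Lemma III.2 gives $y_i\beta_i>0$ for all $i$, so $f_S$ satisfies the Kuhn–Tucker conditions. ∎

The next lemma uses the blocking argument of Montgomery-Smith [16]. For $L>0$ put

$$\ell=\ell(L)=\left\lfloor \frac{L}{4\ln(64/\eta)}\right\rfloor .$$

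*Lemma III.4:* Fix the inputs and a vector $a$, and let $Y=\sum_ja_j(y_j-f^*(x_j))$. Suppose that $\ell\ge1$, $M>0$ and $P\{Y\le-M\}<e^{-L/2}$. Put $M'=6M/\eta$. Then

1. the absolute values of any $\ell$ or fewer entries of $a$ sum to less than $M'$;
2. after the $\ell$ entries of largest modulus are removed, the squares of the others sum to at most $2M'^2/\ell$.

*Proof:* For a block $b$ of indices, let $Y_b$ be its part of $Y$ and let $\sigma_b^2=\sum_{j\in b}a_j^2$. Each centred label has modulus at most $2$ and variance at least $2\eta$. Hence $v=\mathbb EY_b^2\ge2\eta\sigma_b^2$ and
$$\mathbb EY_b^4\le3v^2+4\sigma_b^2v\le4v^2/\eta.$$
By Hölder's inequality, the negative part of $Y_b$ has mean $\frac12\mathbb E|Y_b|\ge\sqrt{\eta v}/4$. The Paley–Zygmund inequality now gives
$$P\{Y_b\le-\eta\sigma_b/6\}\ge\eta/64 .$$

Take at most $\ell$ disjoint blocks, and let the remaining indices form one more. The blocks are independent and $(\eta/64)^{\ell+1}\ge e^{-L/2}$, so $\sum_b\sigma_b<M'$. Singleton blocks give 1.

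The entries in 2 therefore have modulus at most $M'/\ell$. Group them greedily into blocks with $\sigma_b^2$ between $(M'/\ell)^2$ and $2(M'/\ell)^2$. Fewer than $\ell$ blocks can be completed, which gives 2. ∎

Finally we measure how much slack a kernel already contains. The following is a version of the Dovbysh–Sudakov decomposition [8].

*Lemma III.5:* Let $X_m=(x_1,\dots,x_m)$ be the initial segments of an independent sequence of inputs. For each $x$, the limit $\Delta(x)^2=\lim_m\kappa_{X_m}(x,x)$ is almost surely constant. Almost surely $K-\operatorname{diag}(\Delta(x_i)^2)\succeq0$. If $k$ is continuous, then $\Delta=0$ almost everywhere.

*Proof:* The limit is the squared distance from $\phi(x)$ to the closed span of the sequence. It is constant by the Hewitt–Savage law.

For $i\le m$, let $r_i$ be the component of $\phi(x_i)$ orthogonal to all $\phi(x_j)$ with $j>m$. Almost surely $\|r_i\|=\Delta(x_i)$, and this distance is unchanged when the other $m-1$ points are added to the span. Hence the $r_i$ are mutually orthogonal, which gives the matrix inequality.

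If $k$ is continuous, then so is $\phi$, and the sequence almost surely comes arbitrarily close to any given point in the support of $\mu$. ∎

*Definition III.6:* The kernel *contains slack* if $\Delta>0$ almost everywhere.

In that case the hard margin problem on a sample is a 2-norm soft margin problem, in which the squared slack of example $i$ has weight $\Delta(x_i)^{-2}$. No continuous kernel contains slack.

## IV. Planting Mislabelled Neighbours

Replacing $y$ by $h(x)y$ and $k(x,x')$ by $h(x)h(x')k(x,x')$ multiplies $f_S$, $g_S$ and $f^*$ by $h$. It preserves (A1), (A2), norms and the function $\Delta$. In this section and the next we may therefore take $h\equiv1$.

Our aim is the following finite sample inequality. It says that a small failure probability forces the influence of a single example to be small.

*Proposition IV.1:* For every $B\ge1$ there is $C=C(\eta,B)$ with the following property. Suppose that $m\ge2$, that $C\ln m\le L\le m$, and that $\mathrm{er}^B_n(f)\le e^{-L}$ whenever $m-1\le n\le2m$. Then, for $m$ independent inputs $X$ and two further independent inputs $x,x'$,

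$$\mathbb E\min\{1,A_X(x,x')^2\}\le\frac{C}{mL}.$$

We work under these hypotheses for the rest of the section. Put

$$B'=6B/\eta,\qquad D=2(B+1)B',\qquad t_0=D/\ell .$$

For large $C$ we have $t_0\le1$.

Call a pair $(X,x)$ *tame* if $P\{f_S(x)\notin(0,B)\mid X,x\}<e^{-L/2}$. For a tame pair, $a(x\mid X)$ satisfies both conclusions of Lemma III.4 with $M'=B'$. To see this, apply the lemma with $M=B$ to $a$ if the conditional mean of $f_S(x)$ is at most $B$, and to $-a$ otherwise.

Call $(S,x)$ *good* if $(X,x)$ is tame, $f_S(x)\in(0,B)$, and $f_{S\setminus i}(x_i)>0$ for every $i$. For a random sample of size $n\in[m,2m]$, Markov's inequality and a union bound give

$$P\{(S,x)\text{ is not good}\}\le e^{-L/2}+(n+1)e^{-L}\le2e^{-L/2}.\tag{1}$$

Fix $t\in[t_0,1]$ and a sign $\sigma$. The *neighbours* of $x$ are the points of

$$E(S,x)=\{x':\ \sigma A_X(x,x')\ge t,\ f_S(x')\in(0,B)\}.$$

*Definition IV.2:* Let $U$ be a finite set of examples with label $-1$ and inputs in $E(S,x)$. It is *sound over $S$* if $(S\cup U',x)$ is good for every $U'\subseteq U$. It is *critical over $S$* if it is not sound but all its proper subsets are.

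The effects of the examples in a sound set add up.

*Lemma IV.3:* If $U$ is sound over $S$, then $|U|\,t<B$ and

$$\sum_{j\in U}|a_j(x\mid X\cup U)|\ge\frac{|U|\,t}{B+1}.$$

*Proof:* The leave-one-out predictions on $S\cup U$ are positive, and residual norms can only decrease as points are added. Part 1 of Lemma III.2 therefore gives $-\beta_j\ge1/\kappa_X(x_j,x_j)$ for $j\in U$. By part 2,

$$\sigma\big(f_S(x)-f_{S\cup U}(x)\big)\ge\sum_{j\in U}\sigma A_X(x,x_j)\ge|U|\,t .$$

Both predictions lie in $(0,B)$, which gives the first claim. The second follows from the other identity in part 2, because $|y_j-f_S(x_j)|\le B+1$. ∎

A sound set thus shows up in the weights $a_j$, so a sample cannot conceal many such sets.

*Lemma IV.4:* Fix $x$ and a sample $S'$ of size $n$ with nonsingular Gram matrix, and let $r\ge1$. At most $(D/t)^r/r!$ subsets $U\subseteq S'$ of size $r$ are sound over $S'\setminus U$. At most $n(D/t)^r/r!$ are critical over $S'\setminus U$, and none is critical if $(S',x)$ is good.

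*Proof:* Let $W_r$ be the supremum of the first count over all samples, so that $W_0\le1$. Suppose that $S'$ has a sound subset of size $r\ge1$. Then $(X',x)$ is tame. Write $a=a(x\mid X')$, and call $j$ *heavy* if $|a_j|\ge t'=t/(2(B+1))$.

Since $\ell t'\ge B'$, Lemma III.4 shows that there are fewer than $\ell$ heavy indices. It then also shows that their total weight is less than $B'$. By Lemma IV.3, the heavy indices in any sound $U$ of size $r$ have weight at least $2rt'-rt'=rt'$.

For $j\in U$, the set $U\setminus j$ is a subset of $S'\setminus j$ and is sound over the same base $S'\setminus U$. Thus each $j$ belongs to at most $W_{r-1}$ of the sets $U$. Summing the heavy weight over all $U$ gives
$$rt'\,W_r\le B'\,W_{r-1}.$$
As $B'/t'=D/t$, the first bound follows by induction.

Deleting any element of a critical set leaves a sound set. So there are at most $nW_{r-1}/r\le n(D/t)^r/r!$ critical sets. Finally, a critical set can fail to be sound only because $(S',x)$ itself is not good. ∎

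*Proof of Proposition IV.1:* Let $S$ have size $m$, and put
$$p=\mu(E(S,x)),\qquad Z=\eta mtp/D.$$
Let $\pi_r$ be the probability that $r$ independent points from $\mu$ conditioned on $E(S,x)$, labelled $-1$, form a critical set over $S$. Set $\pi_r=0$ if $p=0$. Let $N=\lceil B/t\rceil$, so that $N\le2B/t\le\ell$.

For $1\le r\le N$, we count the critical $r$-subsets of a random sample of size $m+r$. By (A2), their expected number is at least $\binom{m+r}{r}\eta^r\,\mathbb E[p^r\pi_r]$. By Lemma IV.4 and (1), it is at most $4me^{-L/2}(D/t)^r/r!$. Since $\binom{m+r}r\ge m^r/r!$,

$$\sum_{r=1}^N\mathbb E[Z^r\pi_r]\le4m^2e^{-L/2}\le e^{-L/3}.\tag{2}$$

Let $G$ be the event that $(S,x)$ is good. On $G$ the empty set is sound, whereas no set of $N$ neighbours is sound, by Lemma IV.3. Every such set therefore contains a nonempty critical set. If also $p>0$, a union bound gives $\sum_r\binom Nr\pi_r\ge1$, and hence $\sum_r\pi_r\ge2^{-N}$. From (2),

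$$\mathbb E\big[\min\{Z,Z^N\}\mathbf 1_G\big]\le2^Ne^{-L/3}\le1 .$$

Treating $Z\ge1$ directly and $Z<1$ by Jensen's inequality, we obtain

$$\mathbb E[Z\mathbf 1_G]\le2\big(2^Ne^{-L/3}\big)^{1/N}\le4e^{-Lt/(6B)} .$$

Now add the two signs $\sigma$, and allow for the failure of $G$ or of the condition $f_S(x')\in(0,B)$. Writing $A=A_X(x,x')$, we have for every $t\in[t_0,1]$

$$m\,P\{|A|\ge t\}\le\frac{8D}{\eta t}\,e^{-Lt/(6B)}+6me^{-L/2}.\tag{3}$$

It remains to treat small values of $A$. By Lemma III.2, $A$ is one of the $m+1$ exchangeable entries of $a(x\mid X\cup\{x'\})$. Applying Lemma III.4 to tame pairs gives

$$(m+1)\,\mathbb E\big[A^2\mathbf 1_{|A|<t_0}\big]\le t_0B'+\frac{2B'^2}{\ell}+(m+1)e^{-L/2}.$$

Integrating (3) gives

$$m\,\mathbb E\big[\min\{1,A^2\}\mathbf 1_{|A|\ge t_0}\big]\le\frac{8Dt_0}{\eta}+\frac{96BD}{\eta L}+6me^{-L/2}.$$

Both right hand sides are $O(1/L)$, with constants depending only on $\eta$ and $B$. ∎

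## V. Lower Bounds for Arbitrary Kernels

We first note that every fast $L$ satisfies $L(m)/\ln m\to\infty$. Indeed, the sum of $1/(nL(n))$ over $\sqrt m\le n\le m$ tends to zero, and it is at least a constant multiple of $\ln m/L(m)$.

*Theorem V.1:* Assume (A1) and (A2), and let $L$ be fast. If for some $B\ge1$ we have $\mathrm{er}^B_m(f)\le e^{-L(m)}$ for all large $m$, then the kernel contains slack.

*Proof:* We may replace $L$ by $\min\{L,1+\ln^2m\}$, which is also fast. Proposition IV.1 then applies for all large $m$ with the value $L(m-1)$. Put

$$\rho_m=A_{X_m}(x,x_{m+1})\,A_{X_m}(x_{m+1},x).$$

This is a squared correlation, and (A1) gives $0\le\rho_m<1$ almost surely. It is therefore at most
$$\min\{1,A_{X_m}(x,x_{m+1})^2\}+\min\{1,A_{X_m}(x_{m+1},x)^2\}.$$
The two terms have the same distribution, so $\mathbb E\rho_m\le2C/(mL(m-1))$ for large $m$. Hence $\sum_m\rho_m<\infty$ almost surely. By Lemma III.2,

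$$\Delta(x)^2=k(x,x)\prod_{m\ge0}(1-\rho_m)>0 .\qquad∎$$

When the model is well specified, the upper limit $B$ can be removed. We then obtain a statement about classification error alone.

*Theorem V.2:* Assume (A1) and (A2), that $k(x,x)\le R^2$ for all $x$, and that $f^*\in\mathcal H$. Suppose that the kernel does not contain slack, as is the case for every continuous kernel. Then for every fast $L$,

$$\mathrm{er}_m(f)>e^{-L(m)}\quad\text{for infinitely many }m .$$

*Proof:* Suppose not. Take $m$ large and write $L=L(m)$. Given the inputs, the mean of $f_S$ is the projection of $f^*$ onto $\operatorname{span}\phi(X)$. Its value at $x$ is therefore at most $M=\max\{1,R\|f^*\|\}$.

Outside a set of inputs of probability at most $e^{-L/2}$, the conditional probability that $f_S(x)\le0$ is less than $e^{-L/2}$. For such inputs Lemma III.4 applies with this $M$. The $\ell$ largest entries of $a$ contribute less than $2M'$ to $Y$. By Hoeffding's inequality, the other entries contribute at least $M'$ with probability at most $e^{-\ell/4}$.

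Thus, with $B=M+3M'$,
$$\mathrm{er}^B_m(f)\le e^{-L}+e^{-L/2}+e^{-\ell/4}\le e^{-cL}$$
for some $c=c(\eta)>0$ and all large $m$. Since $cL$ is fast, this contradicts Theorem V.1. ∎

*Theorem V.3:* Assume (A1) and (A2), and suppose that the kernel does not contain slack. Then for every fast $L$,

$$\mathrm{er}^1_m(g)>e^{-L(m)}\quad\text{for infinitely many }m .$$

*Proof:* By Lemma III.3, $g_S=f_S$ whenever all the leave-one-out predictions of the SVM lie in $(0,1)$. Hence

$$\mathrm{er}^1_m(f)\le\mathrm{er}^1_m(g)+m\,\mathrm{er}^1_{m-1}(g).$$

If the claim were false, the right hand side would eventually be at most $e^{-L(m-1)/2}$, contrary to Theorem V.1. ∎

If also $|f^*|\ge2\eta$, every failure counted in Theorem V.3 has $|g_S(x)-f^*(x)|\ge2\eta$. The theorem then bounds from below the probability of missing a fixed target accuracy, the type of criterion used for regression in [19].

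## VI. Radial Kernels

We now bound the misclassification probability of the SVM itself, with no assumption that $f^*\in\mathcal H$. The SVM need not interpolate here, so the planting argument must use convexity in place of linearity.

*Definition VI.1:* A *Gaussian scale mixture* is a kernel on $\mathbb R^d$ of the form

$$k(x,x')=\int_{(0,\infty)}e^{-t\|x-x'\|^2}\,\nu(dt),$$

where $\nu$ is a probability measure. It has *finite smoothness* if the tail $\tau(t)=\nu((t,\infty))$ satisfies $\tau(t)\ge t^{-s}$ for some $s$ and all large $t$.

Up to scaling and an additive constant, every continuous radial kernel that is valid in all dimensions is such a mixture [20]. The Laplace kernel and all Matérn kernels have finite smoothness. The Gaussian kernel does not.

We first show that the SVM cannot be confident everywhere. This needs no assumption on the kernel beyond (A1).

*Lemma VI.2:* For every $m\ge2$ there is $n\in\{m-1,m\}$ such that a sample $S$ of size $n$ has

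$$P\{h(x)g_S(x)<1\}\ge\frac1{9m}.$$

*Proof:* Suppose not. Draw three independent samples of size $m$, with solutions $g^1,g^2,g^3$. There are $3m$ leave-one-out predictions, and $6m$ predictions of one solution on the inputs of another. With positive probability all of them satisfy $hg\ge1$.

On this event, deleting an example with $y_i=h(x_i)$ does not change the solution, so its multiplier is zero by (A1). Hence $g^a=-\sum_i\alpha_ih(x_i)\phi(x_i)$, and for $b\ne a$,
$$\langle g^a,g^b\rangle\le-\sum_i\alpha_i=-\|g^a\|^2.$$
Summing gives $\|g^1+g^2+g^3\|^2\le-\sum_a\|g^a\|^2<0$, which is impossible. ∎

*Theorem VI.3:* Let $k$ be a Gaussian scale mixture of finite smoothness, and let $\mu$ have bounded density and bounded support in $\mathbb R^d$. Assume (A2). Then for every fast $L$,

$$\mathrm{er}_m(g)>e^{-L(m)}\quad\text{for infinitely many }m .$$

*Proof:* The kernel is strictly positive definite, so (A1) holds. Suppose that the claim is false, and take $m$ large. Put

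$$t_1=m^9,\qquad t_2=m^{18},\qquad b=\tau(t_1)-\tau(t_2),\qquad\theta_m=b/\tau(t_1).$$

We will prove, with $C$ independent of $m$, that

$$\theta_m\le C\ln m/L(m).\tag{4}$$

This suffices. Let $m_j=2^{2^j}$. Since $L$ is fast and nondecreasing, $\sum_j\ln m_j/L(m_j)<\infty$. But $\tau(m_{j+1}^9)=(1-\theta_{m_j})\tau(m_j^9)$ and $\theta_{m_j}<1$, so (4) prevents $\tau$ from tending to zero. That is a contradiction.

To prove (4), we may assume $b>0$. Put $N=\lceil160/\theta_m\rceil$ and define $r$ by
$$r^2=\min\{\tau(t_1)/t_1,\ 1/(2t_2)\}.$$
Partition the support into $Q$ cells of diameter at most $r$ on which $h$ is constant. Finite smoothness allows $Q\le m^{O(1)}$.

Take $n$ from Lemma VI.2, and consider a sample $S$ of size $n$ and a further input $x$. With probability at least $1/(10m)$, we have $h(x)g_S(x)<1$ and all $n+1$ inputs are at least $m^{-4}$ apart.

Now draw a set $U$ of $N$ further examples. By Jensen's inequality, with probability at least $(\eta/(10mQ))^N$ all of the following hold:

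- the inputs of $S$ are at least $m^{-4}$ from one another and from those of $U$;
- the inputs of $U$ lie in one cell and satisfy $h(x_j)g_S(x_j)<1$;
- every example of $U$ has label $-h(x_j)$.

Let $S'=S\cup U$. We claim that on this event $h(x_j)g_{S'\setminus j}(x_j)\le0$ for some $j\in U$. The claim gives

$$\Big(\frac{\eta}{10mQ}\Big)^N\le N\,\mathrm{er}_{n+N-1}(g)\le Ne^{-L(m)},$$

and hence (4).

To prove the claim, we may take $h=1$ on the cell. Suppose that $g_{S'\setminus j}(x_j)>0$ for all $j\in U$. Then $g_{S'}=-1$ on $U$, by Lemma III.3. Let $\alpha_j$ be the multipliers of $g_{S'}$, and put $\alpha=\sum_{j\in U}\alpha_j$. We derive incompatible bounds on $\alpha b$.

*Lower bound.* Take distinct $i,j\in U$ and let $v=g_{S'\setminus j}-g_{S'}$. Then $v(x_j)>1$ and $v(x_i)\le0$, while Lemma III.3 gives $\|v\|^2\le\alpha_jv(x_j)$. Also
$$\|\phi(x_j)-\phi(x_i)\|^2\le2\big(t_1r^2+\tau(t_1)\big)\le4\tau(t_1).$$
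Therefore $v(x_j)^2\le4\tau(t_1)\alpha_jv(x_j)$, so $\alpha_j\ge1/(4\tau(t_1))$. Summing over $U$ gives $\alpha b\ge N\theta_m/4\ge40$.

*Upper bound.* Define
$$u_z(x)=\int_{(t_1,t_2]}e^{-t\|x-z\|^2}\nu(dt).$$
This is a section of a positive semidefinite summand of $k$, so $\|u_z\|^2_{\mathcal H}\le b$. It is at least $b/2$ within distance $r$ of $z$. It is at most $be^{-m}$ at distance $m^{-4}$ or more.

Fix an input $z$ of $U$. The function $(4/b)\big(\sum_{i\in S}y_iu_{x_i}-u_z\big)$ is feasible for $S'$, so
$$\|g_S\|^2\le\|g_{S'}\|^2\le16(m+1)^2/b.$$
Expanding both solutions by part 1 of Lemma III.3, we find for large $m$ that

$$\langle g_S-g_{S'},u_z\rangle\ge\frac{\alpha b}2-32(m+1)^2e^{-m}\ge\frac{\alpha b}4 .$$

Since $g_S<1$ on $U$, part 2 of that lemma gives $\|g_S-g_{S'}\|^2\le2\alpha$. By the Cauchy–Schwarz inequality, $(\alpha b/4)^2\le2\alpha b$, that is, $\alpha b\le32$. This contradicts the lower bound. ∎

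## VII. Attaining the Bounds

We call $\mu$ *regular* if it has compact support in $\mathbb R^d$ and there are positive constants $c_\mu,C_\mu$ such that
$$c_\mu r^d\le\mu\{x':\|x'-x\|\le r\}\le C_\mu r^d$$
for all $x$ in the support and all $r\le1$.

Very slow spectral decay is known to act like a ridge [2], [15], [1]. We use this idea together with a splitting of the kernel into a smooth part and a spike, as in [10]. The additional work is to obtain the correct large deviation rate.

*Lemma VII.1:* Let $k=k_0+k_1$ be a sum of kernels, with Gram matrices $K=K_0+K_1$, and let $\phi_0$ be the feature map of $k_0$. The vector $w(x)=K^{-1}(k_0(x_i,x))_i$ minimises

$$J(w)=\Big\|\phi_0(x)-\sum_iw_i\phi_0(x_i)\Big\|^2+w^\top K_1w .$$

If $n\ge1$ training inputs satisfy $\|\phi_0(x)-\phi_0(x_i)\|^2\le\omega$, then $J(w(x))\le\omega+\|K_1\|/n$.

*Proof:* The first claim follows by differentiation. For the second, evaluate $J$ at the uniform weights on those $n$ inputs. ∎

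*Theorem VII.2:* Let $d\ge1$, and let $L$ be slow with $L(m^2)=O(L(m))$. There is a Gaussian scale mixture of finite smoothness on $\mathbb R^d$ with the following property. If $\mu$ is regular, $f^*\in\mathcal H$, and $2\eta\le|f^*|\le1-2\eta$ on the support for some $\eta>0$, then

$$\mathrm{er}^1_m(f)\le e^{-L(m)}\quad\text{and}\quad\mathrm{er}^1_m(g)\le e^{-L(m)}\qquad\text{for all large }m .$$

*Proof:* For $u\ge1$ put

$$\lambda(u)=\max\{u,L(e^u)\},\qquad G(u)=1+\int_1^u\frac{dv}{\lambda(v)} .$$

By Cauchy condensation, $\sum_j2^j/L(e^{2^j})$ diverges. It still diverges when its terms are capped at 1, so $G(u)\to\infty$. Also $G(2u)\le2G(u)$ and $\lambda(2u)=O(\lambda(u))$. Define

$$k(x,x')=\int_1^\infty\exp\big(-e^{2u/d}\|x-x'\|^2\big)\,\frac{du}{\lambda(u)G(u)^2}.$$

The mixing measure gives mass $1/G(u)\ge1/(1+\ln u)$ to $(u,\infty)$, so this kernel has finite smoothness.

Take $m$ large, and write
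$$T=1/G(\ln m),\qquad\Lambda=\lambda(\ln m)\,G(\ln m).$$
Then $\Lambda$ is at most a power of $\ln m$, and $\Lambda/\max\{\ln m,L(m)\}\to\infty$. For $u\ge\frac12\ln m$ the mixing density is $O(T/\Lambda)$.

Fix a small $\varepsilon>0$ and let $u_*=\ln(m/(\varepsilon\Lambda))$. Let $k_0$ and $k_1$ be the parts of the integral below and above $u_*$. The diagonal of $k_1$ is a constant in $[T,2T]$. The constants in the following estimates do not depend on $\varepsilon$, provided $m$ is large in terms of $\varepsilon$.

*The spike is nearly diagonal.* A change of variable gives

$$k_1(x,x')\le\frac{CT}{\Lambda}\Psi(v),\qquad v=e^{u_*}\|x-x'\|^d,\qquad\Psi(v)=\int_v^\infty e^{-z^{2/d}}\frac{dz}z .$$

Near zero, $\Psi(v)\le\ln(1/v)+O(1)$. Thus $e^{\Psi/2}-1$ is decreasing and integrable on $(0,\infty)$. For fixed $x$ and random $x'$ we have $P\{v\le z\}\le Ce^{-u_*}z$, and hence
$$\mathbb Ee^{\Psi(v)/2}\le1+C\varepsilon\Lambda/m.$$

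Apply the exponential Markov inequality at the test input and at each training input. Except with probability $(m+1)e^{-\varepsilon\Lambda}$, every off-diagonal row sum of $k_1$ on these $m+1$ inputs is at most $C_1\varepsilon T$.

Take $C_1\varepsilon\le1/2$. The eigenvalues of $K_1$ then lie in $[T/2,3T]$. By a Neumann series, the vector $b=K_1^{-1}(k_1(x_i,x))_i$ satisfies $\|b\|_1\le2C_1\varepsilon$.

*The smooth part averages many labels.* Except with probability $(m+1)e^{-c\varepsilon\Lambda}$, each of the $m+1$ inputs has at least $c\varepsilon\Lambda$ training inputs within distance $e^{-u_*/d}$. This follows from regularity and Chernoff's bound. For two points $z,z'$ within that distance,

$$\|\phi_0(z)-\phi_0(z')\|^2\le2\int_1^{u_*}e^{2(u-u_*)/d}\frac{du}{\lambda(u)G(u)^2}\le\frac{CT}\Lambda .$$

Here the range $u\le\frac12\ln m$ contributes only $m^{-1/d+o(1)}$. Lemma VII.1 and $K_1\succeq(T/2)I$ now give $\|w(z)\|_2^2\le C/(\varepsilon\Lambda)$ at each of the $m+1$ inputs $z$.

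*Combining the two parts.* Since $K^{-1}K_1b=b-K^{-1}K_0b$,

$$a(x\mid X)=b+a',\qquad a'=w(x)-\sum_jb_jw(x_j),\qquad\|a'\|_2^2\le\frac{C}{\varepsilon\Lambda}.$$

The conditional mean of $f_S(x)$ differs from $f^*(x)$ by at most $\|f^*\|\min_i\|\phi(x)-\phi(x_i)\|$. This tends to zero on the events above.

The centred labels contribute at most $4C_1\varepsilon$ through $b$, and we choose $\varepsilon$ to make this at most $\eta/2$. By Hoeffding's inequality, their contribution through $a'$ exceeds $\eta$ in modulus with probability at most $2e^{-c\eta^2\varepsilon\Lambda}$.

If $|f_S(x)-f^*(x)|<2\eta$, then $h(x)f_S(x)\in(0,1)$. Therefore $\mathrm{er}^1_m(f)\le Cme^{-c'\Lambda}$ for some $c'>0$. By Lemma III.3,

$$\mathrm{er}^1_m(g)\le\mathrm{er}^1_m(f)+m\,\mathrm{er}^1_{m-1}(f).\tag{5}$$

Both probabilities are eventually at most $e^{-L(m)}$. ∎

The Fourier transform of this kernel is bounded below by an inverse polynomial, so $\mathcal H$ contains every smooth function of compact support. The theorem therefore covers two classes at positive distance from each other, with regular input distribution and labels flipped at any constant rate in $(0,1/2)$.

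For comparison, we record what a fixed amount of slack achieves.

*Proposition VII.3:* Let $k$ satisfy $\|\phi(x)-\phi(x')\|^2\le C\|x-x'\|^\gamma$ for some $\gamma>0$. Let $\mu$ be regular, let $f^*\in\mathcal H$ satisfy $2\eta\le|f^*|\le1-2\eta$ on the support, and fix $\Delta>0$. Then there is $c>0$ such that, with the kernel $k_\Delta$, both $\mathrm{er}^1_m(f)$ and $\mathrm{er}^1_m(g)$ are at most $\exp(-m^c)$ for all large $m$.

*Proof:* Except with probability $e^{-\Omega(\sqrt m)}$, there are $\Omega(\sqrt m)$ training inputs within distance $m^{-1/(2d)}$ of $x$. Apply Lemma VII.1 with $k_0=k$ and $K_1=\Delta^2I$. Almost surely $a(x\mid X)=w(x)$, and $J(w(x))=O(m^{-c_1})$ for some $c_1>0$.

The bias is at most $\|f^*\|\sqrt{J(w(x))}$, and $\|a\|_2^2\le J(w(x))/\Delta^2$. Hoeffding's inequality and (5) complete the proof. ∎

## VIII. Conclusions

In the settings treated here, the convergence of $\sum_m1/(mL(m))$ decides whether a hard margin algorithm with a fixed continuous kernel can classify noisy data with error $e^{-L(m)}$. Such algorithms can beat every polynomial rate, but only slightly. For well specified interpolation with a bounded kernel, any fast rate forces the kernel to contain the private coordinates of [19]. The same is true of the SVM when overconfident outputs count as failures.

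The main open question is whether that last qualification can be dropped for arbitrary kernels. Section VI drops it for Gaussian scale mixtures of finite smoothness, using functions that are localised at a prescribed scale. A general kernel need not provide such functions. We have also not treated a free threshold, noise confined to part of the input space, or the 1-norm margin used in boosting.
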